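\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\Gr}{\mathcal G}
\newcommand{\des}{\mathrm{des}}

\begin{document}

\title[Approximate controllability by one autonomous control]{Approximate Controllability of Fractional Dirichlet Problems by a Single Superlinear Autonomous Control when $s<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

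\begin{abstract}
Let $n\ge2$, $0<s<1/2$ and $q-1>n/(n-2s)$, a range that includes subcritical exponents. We construct one locally H\"older continuous function $g:\R\to\R$, with growth at most $|t|^{q-1}$ and satisfying the Ambrosetti--Rabinowitz condition, with the following property. On every bounded connected Lipschitz domain, the solutions of $(-\Delta)^su=g(u)$ with zero exterior data are dense in $L^p$ for all $1\le p<q-1$. This range of $p$ is sharp. Moreover, the nonnegative solutions approximate every nonnegative strict supersolution with bounded right-hand side. For a ball and $0<s<1$, we deduce that the bounded nonnegative states of continuous $x$-independent controls are dense in the nonnegative cone of $L^2$ if and only if $s<1/2$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks which profiles can be approached by solutions of
\begin{equation}\label{state}
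(-\Delta)^su=g(u)\quad\text{in }\Om,\qquad u=0\quad\text{in }\R^n\setminus\Om,
\end{equation}
when the nonlinearity is the control. Siktar \cite{Sik} proposed control problems of this kind, with superlinear-subcritical controls $g(x,t)$, as a way of selecting among the many states of one control. He studied the existence of optimal pairs when the distance to the target is measured in the energy norm. In \cite[Remark 4.6]{Sik} he observed that his method gives no bound on minimizing sequences when a Lebesgue norm is used instead.

We consider \emph{autonomous} controls, meaning those that do not depend on $x$. Such a control is a function of one variable and carries no information about the domain or the target, so one expects it to reach very little. We prove the opposite for $n\ge2$ and $s<1/2$. Given $q-1>n/(n-2s)$, there is a \emph{single} autonomous control, superlinear and of growth at most $|t|^{q-1}$, whose states are dense in $L^p(\Om)$ for all $1\le p<q-1$ and all bounded connected Lipschitz domains (Theorem \ref{main}). It can be chosen to agree with any given Lipschitz function on any given bounded interval. It is locally H\"older continuous, with an explicit exponent that tends to $1$ as $s\to0$. For subcritical $q$ and small $s$, it can be chosen to meet all four admissibility conditions of \cite{Sik}. The $L^p$ tracking problem then has value zero for every target, and has no solution for most targets.

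The construction also produces nonnegative states, and for these the restriction on $s$ is sharp. In a ball, the bounded nonnegative states of continuous autonomous controls approximate every nonnegative target if $s<1/2$, and only radial targets if $1/2\le s<1$ (Corollary \ref{iff}).

We next place these results in the literature. Mountain pass solutions for nonlocal operators were obtained in \cite{SV}. The control of systems with multiple states goes back to Lions \cite{Lions}, and monotone autonomous nonlinearities are used as controls of a local equation in \cite{CK}. Dipierro, Savin and Valdinoci \cite{DSV} proved a density theorem for the linear fractional equation. There the freedom lies in the exterior data, whereas here the exterior data and the equation are both fixed. Known results for \eqref{state} point toward rigidity. For Lipschitz $g$, positive solutions in a ball are radial \cite{FW,CLL}. Continuous Steiner symmetrization \cite{Br1,Br2,CHVY,DV} needs less from $g$, but requires some differentiability of $u$. For $s\le1/2$, solutions are known to be $C^1$ when $g\in C^{0,\alpha}$ with $\alpha>1-2s$, and the difficulties below this threshold are discussed in \cite{BKS,CGT}. We know of no earlier density theorem for the solutions of a fixed autonomous equation \eqref{state}.

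Our states consist of many narrow peaks whose combined potential produces the target, in the spirit of \cite{CM}. Each peak is modeled on the ground state of the fractional plasma problem \cite{CGHMV}, whose nondegeneracy was proved and used for gluing in \cite{ADPMW}. In such constructions the peaks cannot be placed freely, because testing the equation with $\nabla u$ shows that the force on each peak must vanish. The new idea is to remove this constraint. We flatten the top of each peak and put clusters of much smaller peaks on it, slightly off center, so that their attraction cancels the force. The smaller peaks are held by still smaller ones, and so on indefinitely. Each generation uses its own range of values of $u$, so one nonlinearity serves them all. A generation that is smaller by a factor $\la$ feels a force of order $\la$ from its parent and can exert a force of order almost $\la^{2s}$, each in the units of the peak acted on. This is where $s<1/2$ enters.

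Section \ref{prelim} fixes notation and collects the known facts that we use. Section \ref{found} constructs the peaks and the control. Section \ref{density} proves the main theorem and discusses its consequences and limits.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

Unless stated otherwise, $n\ge2$, $0<s<1/2$, and $\Om\subset\R^n$ is a bounded connected open set with Lipschitz boundary. We write
\[
Lw(x)=(-\Delta)^sw(x)=\int_{\R^n}(w(x)-w(y))K(x-y)\,dy,\qquad K(z)=c_{n,s}|z|^{-n-2s},
\]
and $[w]^2=\langle Lw,w\rangle$. For $m\ge0$, let $H_m$ be the completion of $C_c^\infty(\R^n)$ in the norm $\|w\|_m^2=[w]^2+m\|w\|_{L^2}^2$. It embeds in $L^{2^*_s}$, where $2^*_s=2n/(n-2s)$, and compactly in $L^2_{\rm loc}$. The space $\widetilde H^s(\Om)$ consists of the elements of $H_0$ that vanish outside $\Om$. A \emph{state} of $g$ is a bounded weak solution $u\in\widetilde H^s(\Om)$ of \eqref{state}. For $h\in L^\infty(\Om)$, we let $\Gr h\in\widetilde H^s(\Om)$ be the solution of $Lw=h$ in $\Om$.

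The symbol $\|\cdot\|_{C^j}$ stands for the $W^{j,\infty}$ norm, and $\check w(x)=w(-x)$. We set
\begin{equation}\label{gamma}
\nu=\frac{10n^2}{1-2s},\qquad \gamma=\frac1{1+2s\nu}=\frac{1-2s}{1-2s+20n^2s}.
\end{equation}

\begin{assumption}[Autonomous controls]\label{ass}
Given $q>2$, the function $g:\R\to\R$ and its primitive $G(t)=\int_0^tg$ satisfy:
\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{H1} $g\in C^{0,\gamma}_{\rm loc}(\R)\cap W^{1,r}_{\rm loc}(\R)$ for every $1\le r<1/(1-\gamma)$;
\item\label{H2} $|g(t)|\le a_1+a_2|t|^{q-1}$ for some constants $a_1,a_2$;
\item\label{H3} for some $\mu>2$, we have $0<\mu G(t)\le tg(t)$ whenever $|t|$ is large.
\end{enumerate}
\end{assumption}

\subsection{Problem Statements}

\begin{problem}[Approximate controllability]
Determine which $u_{\des}\in L^p(\Om)$ are limits of states, or of nonnegative states, of autonomous controls.
\end{problem}

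\begin{problem}[Tracking in a Lebesgue norm]\label{track}
Given a set $Z_{\rm ad}$ of controls and $u_{\des}\in L^p(\Om)$, minimize $\|u-u_{\des}\|_{L^p(\Om)}$ over all pairs $(u,g)$ in which $g\in Z_{\rm ad}$ and $u$ is a state of $g$.
\end{problem}

\subsection{Known Results}

Let $\Ga_m=\int_0^\infty e^{-mt}p_t\,dt$ be the fundamental solution of $L+m$, where $p_t$ is the heat kernel of $L$.

\begin{lemma}\label{facts}
The following hold with constants independent of $m\ge0$.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item\label{P1} We have $0<\Ga_m\le\Ga_0=c|z|^{2s-n}$. If $m>0$, then $m\int\Ga_m=1$ and $|\nabla^j\Ga_m(z)|\le C_jm^{-2}|z|^{-n-2s-j}$.
\item\label{P2} For bounded Lipschitz $w$, we have $\|Lw\|_\infty\le C\|w\|_\infty^{1-2s}\|\nabla w\|_\infty^{2s}$ and $\|Lw\|_{C^{0,1-2s}}\le C\|w\|_{C^1}$.
\item\label{P3} On functions supported in a fixed ball, convolution with $\Ga_m$ is bounded from $C^{0,\alpha}$ to $C^{0,\alpha'}$ whenever $0\le\alpha\le\alpha'\le1$ and $\alpha'<\alpha+2s$.
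\item\label{P4} The operator $\Gr$ takes values in the continuous functions that vanish outside $\Om$, and it turns weak-$*$ convergent sequences into uniformly convergent ones. Its kernel is symmetric, and $0\le\Ga_\Om(x,y)\le\Ga_0(x-y)$. The difference $\Ga_0(x-y)-\Ga_\Om(x,y)$ and each of its $x$-derivatives are bounded for $y\in\Om$ and $x$ in a compact subset of $\Om$.
\end{enumerate}
\end{lemma}

Property \ref{P1} follows from the standard bound $|\nabla^jp_t(z)|\le C_jt|z|^{-n-2s-j}$. For \ref{P2}, split the integral defining $Lw$ and use $2s<1$, and then apply the result to $w-w(\cdot+z)$. Property \ref{P3} is the classical estimate for Riesz potentials \cite{Sil}, combined with $\Ga_m=\Ga_0-m\Ga_m*\Ga_0$. For \ref{P4}, see \cite{Bog}. Its last assertion is interior regularity for $s$-harmonic functions.

Fix $1<p_0<\min\{3/2,\,n/(n-2s)\}$ and put $\phi(t)=(t-1)_+^{p_0}$.

\begin{proposition}[{\cite{CGHMV}; \cite[Theorem 3.1 and Proposition 3.2]{ADPMW}}]\label{plasma}
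The equation $LQ=\phi(Q)$ in $\R^n$ has a positive, radially decreasing solution with $Q(x)\sim c|x|^{2s-n}$ at infinity. Every bounded solution of $Lw=\phi'(Q)w$ that tends to zero at infinity is a linear combination of $\partial_1Q,\dots,\partial_nQ$.
\end{proposition}

Since $Q=\Ga_0*\phi(Q)$, the function $Q$ is strictly decreasing and Lipschitz, $Q(0)>1$, and $\partial_jQ\in H_0$. Also $Q\in L^2$, because $n>4s$. Let $R<R'<R''$ be the radii at which $Q$ equals $0.9$, $0.85$ and $0.8$. Fix a radial cutoff $\chi\in C_c^\infty(B_{R'})$ with $\chi=1$ on $B_R$. For $h$ supported in $\overline B_R$, put
\[
\|h\|_*=\sup\Big\{\int h\varphi\ :\ \|\varphi\|_{C^1(B_{R'})}\le1\Big\}.
\]

\section{Foundations}\label{found}

\subsection{A Peak with a Flat Top}

Choose a smooth vector field $\psi(x)=x\psi_0(|x|)$, compactly supported in $\{0.95<Q<1\}$, with $\int\psi_i\partial_jQ=\delta_{ij}$. Let $\mathcal Pw=\psi\cdot\int\psi w$. This operator vanishes on radial functions and commutes with orthogonal transformations. It will remove the translation invariance.

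\begin{lemma}[Stability]\label{stab}
For every sufficiently small $\delta>0$ the following holds. Let $0\le m\le\delta$. Let $B$ be nondecreasing, locally Lipschitz, and zero on $(-\infty,Q(0)-\delta]$. Put
\[
\mathcal TV=(L+m)V-\phi(V)+B(V)+\mathcal PV.
\]
If $V_1,V_2\in H_m$ and $\|V_i-Q\|_\infty\le\delta$, then $\|V_1-V_2\|_m\le C\|\mathcal TV_1-\mathcal TV_2\|_{H_m^*}$. The constant does not depend on $m$ or $B$.
\end{lemma}

\begin{proof}
Otherwise, normalized differences with $\delta\to0$ give $m_k\to0$ and $w_k$ such that $\|w_k\|_{m_k}=1$ and
\[
\|(L+m_k)w_k-W_kw_k+M_kw_k+\mathcal Pw_k\|_{H^*_{m_k}}\to0.
\]
Here $W_k$ is supported in $B_R$ and tends uniformly to $\phi'(Q)$. The functions $M_k\ge0$ are supported in balls that shrink to the origin. Testing with $w_k$ gives $1\le\int W_kw_k^2+o(1)$, so a subsequence has a nonzero weak limit $w\in H_0$.

Points have zero capacity, so $C_c^\infty(\R^n\setminus\{0\})$ is dense in $H_0$. Hence $Lw-\phi'(Q)w+\mathcal Pw=0$. Testing with $\partial_jQ$ gives $\int\psi w=0$. Thus $w=\Ga_0*(\phi'(Q)w)$, and by iteration $w$ is bounded and decays. Proposition \ref{plasma} and $\int\psi w=0$ force $w=0$, a contradiction.
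\end{proof}

Fix such a $\delta<1/100$. We take it so small that $Q(0)-2\delta>1$, and that the matrix $(\int V\partial_j\psi_i)$ is invertible whenever $\|V-Q\|_\infty\le\delta$. For $\tau<Q(0)$ and $\La\ge1$, define
\[
\phi_\La(t)=\phi(\min\{t,\tau\})-\La(t-\tau)_+.
\]
The last term penalizes values above $\tau$. Given a background field $\beta$, Lipschitz and supported in $\overline B_{R'}$, we consider
\begin{equation}\label{cell}
V=\beta+\Ga_m*F,\qquad F=\phi_\La(V)-\mathcal PV,\qquad\|V-Q\|_\infty\le\delta.
\end{equation}
Any such $F$ has compact support in $B_R$.

\begin{lemma}[One peak]\label{peak}
If $m$, $Q(0)-\tau$ and $\|\beta\|_{C^1}$ are small, then \eqref{cell} has a unique continuous solution $(V_\beta,F_\beta)$. It depends equivariantly on $\beta$ under orthogonal transformations. The smallness required, and the following statements, are uniform in $\La$.
\begin{enumerate}[label=\textup{(\roman*)}]
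\item We have $\|\nabla V_\beta\|_\infty\le C$ and $\|V_\beta-Q\|_\infty\le\delta/2$. Moreover, $V_\beta\to Q$ uniformly as $m$, $Q(0)-\tau$ and $\|\beta\|_{C^1}$ tend to zero.
\item We have $\|V_\beta-V_{\beta'}\|_m+\|F_\beta-F_{\beta'}\|_*\le C\|\beta-\beta'\|_{C^1}$.
\item If the \emph{force} $\int F_\beta\nabla\beta$ vanishes, then $F_\beta=\phi_\La(V_\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=\phi-\phi_\La$. Then \eqref{cell} reads $\mathcal TV=(L+m)\beta$, and $F=(L+m)(V-\beta)$. Lemma \ref{stab} gives uniqueness, equivariance and (ii). For the bound on $F$, test with $\chi\varphi$.

We prove (i) as an a priori estimate. Write $V=\Phi-\Ga_m*B(V)$, where $\Phi=\beta+\Ga_m*(\phi(V)-\mathcal PV)$. Fix $z$ and put $a=\|\Phi-\Phi(\cdot+z)\|_\infty$ and
\[
Y=\Ga_m*\big(B(V)-B(V(\cdot+z))\big).
\]
Where $Y>a$ we have $V<V(\cdot+z)$, and so $(L+m)Y\le0$. Testing with $(Y-a)_+$ gives $Y\le a$, and likewise $Y\ge-a$. Hence $\|V-V(\cdot+z)\|_\infty\le2a$. Finitely many applications of \ref{P3} now give the Lipschitz bound.

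Next let $Q_\tau=\min\{Q,\tau\}$. Then
\[
\mathcal TQ_\tau=L(Q_\tau-Q)+mQ_\tau+\phi(Q)-\phi(Q_\tau).
\]
This tends to zero in $H_m^*$, since $\|mQ_\tau\|_{H_m^*}\le\sqrt m\|Q\|_{L^2}$. By Lemma \ref{stab}, $V\to Q$ in $L^{2^*_s}$. The Lipschitz bound makes the convergence uniform.

These estimates persist when $(m,B,\beta)$ is multiplied by $\sigma\in[0,1]$. So the corresponding compact maps $V\mapsto\beta+\Ga_m*F$ have no fixed point on the sphere $\|V-Q\|_\infty=\delta$ in $C_0(\R^n)$. At $\sigma=0$ the only fixed point is $Q$, and it is nondegenerate by the proof of Lemma \ref{stab}. The Leray--Schauder degree is therefore $\pm1$, which gives existence.

Finally, $\int F\nabla(\Ga_m*F)=0$ because $\Ga_m$ is even, and $\int\phi_\La(V)\nabla V=0$. Therefore
\[
\int F\partial_j\beta=\int F\partial_jV=\sum_i\Big(\int\psi_iV\Big)\int V\partial_j\psi_i .
\]
The last matrix is invertible, and (iii) follows.
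\end{proof}

We call $\Pi_\beta=\La(V_\beta-\tau)_+$ the \emph{reaction}. For $\beta=0$, the functions $V_0$, $F_0$ and $\Pi_0$ are radial. Put $\Pi^*=\max\Pi_0$ and $U=\{\Pi_0>\Pi^*/2\}$, and let $r_0\ge0$ be a radius at which $\Pi_0=\Pi^*$.

\begin{lemma}[The flat top]\label{top}
One can fix $\tau$ and $m_1>0$ so that the following hold for $m\in\{0,m_1\}$, all large $\La$, and all small $\|\beta\|_{C^2}$. The constants and the smallness required do not depend on $\La$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\|F_\beta\|_\infty\le C$, $\ c\le\Pi^*\le\phi(\tau)/(2\tau)$, and $\mathfrak c_m:=\int F_0\ge c$.
\item We have $\|\Pi_0\|_{C^3(U)}\le C$ and $\|\Pi_\beta-\Pi_0\|_{C^1(U)}+\|V_\beta-V_0\|_{C^2(U)}\le C\|\beta\|_{C^2}$. Also $\Pi_\beta\le\Pi^*+C\|\beta\|_{C^2}$ on $\R^n$.
\item For some $c_0>0$, the set $U$ contains $\{||x|-r_0|\le3c_0\}$, and
\[
c(r-r_0)\le-\Pi_0'(r)\le C(r-r_0)\qquad\text{for }r_0\le r\le r_0+c_0.
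\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\Pi_\beta=\phi(\min\{V_\beta,\tau\})-\mathcal PV_\beta-(L+m)(V_\beta-\beta).
\]
By \ref{P2} and Lemma \ref{peak}, three things follow, uniformly in $\La$. The functions $\Pi_\beta$ are bounded in $C^{0,1-2s}$. They tend uniformly to $\Pi_0$ as $\|\beta\|_{C^1}\to0$. And $\Pi^*\to0$ as $\tau\to Q(0)$ and $m\to0$. Fix $\tau$ so that $\Pi^*\le\phi(\tau)/(2\tau)$ for all small $m$. Then $F_0\ge\frac12\phi(\min\{V_0,\tau\})$, so $\mathfrak c_m\ge c$.

Lemma \ref{stab} with $B=0$ gives $\|V_0-Q\|_m\le C(\sqrt m+\Pi^*)$. On the other hand $V_0(0)\le\tau+C/\La$, so the Lipschitz bound gives $\|V_0-Q\|_m\ge c(\tau)$ for large $\La$. Choosing $m_1$ small completes (i).

Let $U_1=\{\Pi_0>\Pi^*/4\}$. By the H\"older bound, $U$ is at distance at least $4c'>0$ from $\R^n\setminus U_1$, and $U$ contains a shell as in (iii). For small $\beta$ we have $|\Pi_\beta-\Pi_0|<\Pi^*/4$. Thus $V_\beta>\tau$ and $\psi=0$ on $U_1$.

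Put $M=m+\La$. Suppose that $Y$ is bounded and Lipschitz, and that $(L+M)Y=0$ in $U_1$. Let $\chi_0\in C_c^\infty(B_{c'})$ be radial and equal to $1$ near the origin. Within distance $2c'$ of $U$,
\[
Y=\big((1-\chi_0)\Ga_M\big)*(L+M)Y=Y*(L+M)\big((1-\chi_0)\Ga_M\big).
\]
By \ref{P1}, the last kernel and its derivatives are $O(M^{-1}(1+|z|)^{-n-2s})$. So on this neighborhood of $U$,
\begin{equation}\label{interior}
M|\nabla^jY|\le C_j\min\{\|Y\|_\infty,\|Y\|_{L^{2^*_s}}\}.
\end{equation}
Taking $Y=V_0-\tau-(\phi(\tau)-m\tau)/M$ bounds $\Pi_0$ in $C^3$ there. Next take
\[
Y=V_\beta-V_0-\Ga_M*(L+m)\beta .
\]
The function $\Ga_M*(L+m)\beta=\beta-\La\Ga_M*\beta$ has $C^2$ norm at most $2\|\beta\|_{C^2}$, and $C^1$ norm at most $CM^{-1}\|\beta\|_{C^2}$. By Lemma \ref{peak}, $\|Y\|_{L^{2^*_s}}\le C\|\beta\|_{C^1}$. This proves (ii) on $U$. Outside $U$ we have $\Pi_\beta\le3\Pi^*/4$.

For (iii), let $W=V_0-\tau$. On $U_1$ we have $W=\Pi_0/\La$ and $\Pi_0=\phi(\tau)-m\tau-(L+m)W$. Splitting $K=\chi_0K+(1-\chi_0)K$ and using the $C^3$ bound, we find for $x\in U$ that
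\[
\Delta\Pi_0(x)=\int_{|z|>c'}W(x+z)\Delta K(z)\,dz+O(\La^{-1}).
\]
Now $\Delta K>0$, $W\le C/\La$ everywhere, and $W\le-0.09$ outside $B_R$. Hence $\Delta\Pi_0\le-c$ in $U$. Integrating $(r^{n-1}\Pi_0')'\le-cr^{n-1}$ from $r_0$, where $\Pi_0'=0$, gives the lower bound. The upper bound follows from (ii).
\end{proof}

Fix a smooth cutoff $0\le\zeta\le1$, supported in $U$ and equal to $1$ on $\{||x|-r_0|\le c_0\}$, with derivatives bounded independently of $\La$.

\subsection{Holding Peaks in Place}

The remaining parameters are determined by one small number $\ka$:
\begin{equation}\label{par}
\la=\ka^\nu,\quad\eps=\ka\la^{2s},\quad D=\ka^{-4n-6},\quad N=\frac{\ka^4}{\la D},\quad M=m_1\la^{-2s},\quad\eta=\eps(\la N)^n.
\end{equation}
We only use values of $\ka$ for which $N$ is an integer. From one generation of peaks to the next, lengths are multiplied by $\la$, heights by $\eps$, and sources by $\ka$. In this subsection, constants do not depend on $\ka$, and $o(\cdot)$ refers to $\ka\to0$.

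Direct computation gives
\[
\frac{\la}{\ka\eta}=\ka^{6n^2-10n-2},\qquad\frac{D^{-n-2s-1}N^{-2s}}{\ka\eta}=\ka^{4-8s}.
\]
Both exponents are positive. So we can fix $\alpha\in(0,2s)$, close to $2s$, such that
\begin{equation}\label{small}
\la+D^{-n-2s-1}(\eta+N^{-\alpha})=o(\ka\eta),\qquad\eta+D^{-n-2s}+\ka^4\log N=o(\ka^3).
\end{equation}

For $m\in\{0,m_1\}$ we use Lemma \ref{top} with $\La=M-m$. Note that $\La\eps\asymp\ka$. Let $\tau_m$ be the value of $V_0$ at radius $r_0+\ka$, and put
\[
\tilde t=\frac{\tau_{m_1}}{1-\eps},\qquad t_\ka=\tau_0+\eps\tilde t .
\]
Define bounded functions $\tilde f$ on $(-\infty,\tilde t\,]$ and $f_\ka$ on $(-\infty,t_\ka]$ by
\begin{equation}\label{fdef}
\tilde f(t)=\phi_{M-m_1}(t)+\ka\tilde f\Big(\frac{t-\tau_{m_1}}\eps\Big),\qquad f_\ka(t)=\phi_M(t)+\ka\tilde f\Big(\frac{t-\tau_0}\eps\Big).
\end{equation}

\begin{lemma}\label{flem}
For small $\ka$, both functions are well defined, take values in $[0,2\phi(\tau)]$, and equal $\phi$ on $(-\infty,\tau]$. They belong to $C^{0,\gamma}\cap W^{1,r}$ for $r<1/(1-\gamma)$. Moreover $t_\ka\to\tau$, and
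\begin{equation}\label{fAR}
tf_\ka(t)-(p_0+1)\int_0^tf_\ka\ \ge\ \tfrac13\phi(\min\{t,\tau\})\qquad\text{for }t\le t_\ka.
\end{equation}
\end{lemma}

\begin{proof}
On the two half-lines we have $\La(t-\tau)\le\Pi^*+C\ka$. Thus $0\le\phi_\La\le\phi(\tau)$ there, and $t_\ka\to\tau$. The map $t\mapsto(t-\tau_{m_1})/\eps$ preserves $(-\infty,\tilde t\,]$, so iteration expresses $\tilde f$ as a series.

The $k$th term is $O(\ka^k)$. Its derivative is $O(M(\ka/\eps)^k)$ and is supported in an interval of length $O(\eps^k)$. Since $\ka=\eps^\gamma$, summation gives the stated regularity.

The left side of \eqref{fAR} equals $\phi(t)$ for $t\le\tau$. For $\tau\le t\le t_\ka$ it is at least
\[
\tau(\phi(\tau)-\Pi^*)-(\tau-1)\phi(\tau)-o(1)\ge\tfrac12\phi(\tau)-o(1).\qedhere
\]
\end{proof}

Peaks of the same generation attract each other. To make these forces almost cancel, we use a finite configuration that is nearly symmetric about each of its points. Let
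\[
\mathbb I=\{i\in\mathbb Z^n:\max_k|i_k|<N\},\qquad z_i=DN\big(\operatorname{artanh}(i_1/N),\dots,\operatorname{artanh}(i_n/N)\big).
\]
The points $z_i$ are $D$-separated, and $|z_i|\le CDN\log N$.

\begin{lemma}\label{lattice}
Fix $j\in\mathbb I$ and write $i^*=2j-i$. If $z_i$ and $z_l$ are within $DN/10$ of $z_j$, then $i^*,l^*\in\mathbb I$ and
\begin{equation}\label{refl}
|z_{i^*}-z_{l^*}+z_i-z_l|\le C|z_i-z_l|\,\frac{|z_i-z_j|+|z_l-z_j|}{DN}.
\end{equation}
\end{lemma}

\begin{proof}
In each coordinate, after division by $DN$, the reflection is
\[
\varrho(y)=\operatorname{artanh}(2\tanh y_0-\tanh y).
\]
The logarithmic derivative of $\tanh'$ is bounded by $2$. So $|y-y_0|\le1/10$ implies $|\tanh y-\tanh y_0|\le\frac14(1-|\tanh y_0|)$. Thus $\varrho(y)$ is defined and $|\varrho(y)-y_0|\le C|y-y_0|$. Consequently
\[
\varrho'(y)=-\frac{\tanh'(y)}{\tanh'(\varrho(y))}=-1+O(|y-y_0|),
\]
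and integration gives \eqref{refl}.
\end{proof}

For a large constant $C_0$, let $\mathcal S_\ka$ be the set of continuous functions $S$, supported in $\overline B_R$, such that
\[
\|S\|_\infty\le C_0,\qquad\Big|\int S-\mathfrak c_0\Big|\le\ka,\qquad\|\Ga_0*S-Q\|_\infty\le\delta .
\]
We give it the uniform topology. The next result is the core of the paper. It solves the equation for any number of peaks in arbitrary small background fields, with no balance condition on those fields.

\begin{proposition}[Peaks in arbitrary fields]\label{hold}
The following holds for all small $\ka$. Let $J\ge1$, and let $\mathcal K$ be a nonempty compact convex subset of a Banach space. Let
\[
\Psi:\mathcal K\times\mathcal S_\ka^J\to\mathcal K,\qquad b_1,\dots,b_J:\mathcal K\times\mathcal S_\ka^J\to C(\overline B_{R'})
\]
be continuous maps, with $\|b_i(\xi,S)\|_{C^2(B_{R'})}\le\la$ for all $(\xi,S)$. Then there is $(\xi,S)$ such that $\xi=\Psi(\xi,S)$ and, for each $i$, the function $u_i=\Ga_0*S_i+b_i(\xi,S)$ satisfies
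\[
u_i\le t_\ka\quad\text{and}\quad S_i=f_\ka(u_i)\qquad\text{in }B_R.
\]
\end{proposition}

\begin{proof}
Consider the infinite forest with $J$ roots in which each node has $2n|\mathbb I|$ children, labeled by $(k,i)\in\{1,\dots,2n\}\times\mathbb I$. Children with the same $k$ form a \emph{cluster}. At a root we use $m=0$, and at every other node $m=m_1$. The symbols $m$, $\La$, $V_0$, $F_0$, $\Pi_0$, $\Pi^*$, $r_0$, $U$ and $\zeta$ refer to the node $P$ under discussion.

\emph{Step 1: unknowns and positions.} Let $e_1,\dots,e_{2n}$ be the coordinate vectors and their negatives, and put $\theta_k(a)=(e_k+a)/|e_k+a|$. Then $\sum_k\theta_k(a)=2(n-1)a+O(|a|^2)$. So we can fix a small $a_0>0$ such that
\begin{equation}\label{knob}
a\cdot\sum_k\theta_k(a)\ge a_0^2\qquad\text{when }|a|=a_0.
\end{equation}

Each node $P$ carries two unknowns. One is a vector $a_P\in\overline B_{a_0}$. The other is a function $\beta_P$, supported in $\overline B_{R'}$, with $\|\beta_P\|_{C^2}\le\ka^3$. Such functions form a compact convex set, on which the uniform and $C^1$ topologies agree. Let $V_P$, $F_P$ and $\Pi_P$ be the objects associated with $\beta_P$.

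By Lemma \ref{top}, the ray with direction $\theta_k(a_P)$ contains a unique point $y_k$ with
\[
r_0+\ka/2\le|y_k|\le r_0+2\ka,\qquad V_P(y_k)=\tau_m .
\]
This point depends continuously on the unknowns, and $|y_k|=r_0+\ka+O(\ka^2)$. We place the child $P'$ with label $(k,i)$ at $y_{P'}=y_k+\la z_i$. The balls $y_{P'}+\la B_{R'}$ are disjoint and lie within $C\ka^4\log N$ of the corresponding $y_k$. In that neighborhood of $y_k$,
\begin{equation}\label{slope}
|\nabla\Pi_P|\le C\ka,\qquad\nabla\Pi_0=\Pi_0'(r_0+\ka)\,\theta_k(a_P)+O(\ka^2).
\end{equation}

\emph{Step 2: sources.} Define continuous functions $S_P$, supported in $\overline B_R$, by the linear system
\begin{equation}\label{source}
S_P=F_P-\La\zeta Y_P+\Sigma_P,\qquad\Sigma_P=\ka\sum_{P'}S_{P'}\Big(\frac{\cdot-y_{P'}}\la\Big),\qquad Y_P=\Ga_M*\Sigma_P,
\end{equation}
where $P'$ runs over the children of $P$. We have $\|\La Y_P\|_\infty\le\|\Sigma_P\|_\infty\le\ka\max\|S_{P'}\|_\infty$. By contraction, the system has a unique uniformly bounded solution. It depends continuously on the unknowns in the product topology, and it satisfies $\|S_P\|_\infty\le C$ and $\|\La Y_P\|_\infty\le C\ka$.

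Put $w_P=\Ga_m*S_P$. By scaling,
\begin{equation}\label{scal}
Y_P=\eps\sum_{P'}w_{P'}\Big(\frac{\cdot-y_{P'}}\la\Big).
\end{equation}
Let $E_P=\La(1-\zeta)Y_P$ and $Z_P=\Ga_m*E_P+(1-\zeta)Y_P$. Then $S_P-F_P=E_P+(L+m)Y_P$, and so
\begin{equation}\label{wdec}
w_P=V_P-\beta_P+Z_P+\zeta Y_P.
\end{equation}

We have $\|\Sigma_P\|_{L^1}\le C\ka(\la N)^n\le CM\eta$, and $\zeta=1$ on a fixed neighborhood of the support of $\Sigma_P$. Hence \ref{P1} gives $\|Y_P\|_{L^1}\le C\eta$ and $|\nabla^jE_P|\le C\eta(1+|x|)^{-n-2s}$ for $j\le2$. By \ref{P2}, $(L+m)(\chi\varphi)$ is bounded when $\varphi$ is Lipschitz. It follows that
\begin{equation}\label{Zest}
\|Z_P\|_{C^2}+\|S_P-F_P\|_*\le C\eta .
\end{equation}
In particular $\|w_P-Q\|_\infty\le\delta$ and $\int S_P=\mathfrak c_m+O(\ka^3)$. So the sources of the roots belong to $\mathcal S_\ka$.

\emph{Step 3: a fixed point.} At the roots, let $b_P$ be the given maps, evaluated at $\xi$ and at the sources of the roots. For a child $P'$ of $P$, set $b_{P'}=b^{\rm par}_{P'}+b^{\rm sib}_{P'}$ on $\overline B_{R'}$, where
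\[
b^{\rm par}_{P'}(x)=\frac{V_P(y_{P'}+\la x)-\tau_m}\eps,\qquad b^{\rm sib}_{P'}(x)=\sum_{P''}w_{P''}\Big(x+\frac{y_{P'}-y_{P''}}\la\Big).
\]
The sum runs over the other children of $P$.

Near $y_k$ we have $V_P-\tau_m=(\Pi_P-\Pi_P(y_k))/\La$. Thus \eqref{slope} and Lemma \ref{top} give
\begin{equation}\label{parent}
|b^{\rm par}_{P'}|\le C\ka^4\log N,\qquad|\nabla b^{\rm par}_{P'}|\le C\la,\qquad|\nabla^2b^{\rm par}_{P'}|\le C\la^2/\eps\le\la .
\end{equation}
For $h$ supported in $\overline B_R$ and $|x|\ge2R'$, property \ref{P1} gives
\begin{equation}\label{far}
|\nabla^j(\Ga_{m_1}*h)(x)|\le C_j\|h\|_*|x|^{-n-2s-j}.
\end{equation}
Hence $\|b^{\rm sib}_{P'}\|_{C^2}\le CD^{-n-2s}$.

Let $\Phi_P=\int F_P\nabla\beta_P$, and let $\pi$ be the nearest-point projection onto $\overline B_{a_0}$. By \eqref{small}, the continuous map
\[
\xi\mapsto\Psi(\xi,S),\qquad\beta_P\mapsto\chi(Z_P+b_P),\qquad a_P\mapsto\pi(a_P-\Phi_P)
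\]
sends the compact convex product of all the sets of unknowns into itself. The Schauder--Tychonoff theorem provides a fixed point, which we use from now on. At this point
\[
\Phi_P=\int F_P\nabla Z_P+\int F_P\nabla b_P .
\]
We estimate the two terms and deduce that $\Phi_P=0$.

\emph{Step 4: the force exerted by the children.} The function $\La V_0+F_0$ is constant on $U$, and $\Ga_M*(\La V_0+F_0)=V_0$. Integration by parts therefore gives the exact identity
\[
\int F_0\nabla Z_P=-\int(1-\zeta)Y_P\nabla(\La V_0+F_0)=-\int Y_P\nabla(\La V_0+F_0)=-\int\Sigma_P\nabla V_0 .
\]
On the support of $\Sigma_P$ we have $\nabla V_0=\La^{-1}\nabla\Pi_0$. Replacing $F_0$ by $F_P$ on the left costs $O(\ka^3\eta)$, by Lemma \ref{peak} and \eqref{Zest}. Using \eqref{slope} and $\int S_{P'}=\mathfrak c_{m_1}+O(\ka^3)$, we obtain
\begin{equation}\label{pull}
\int F_P\nabla Z_P=\omega\sum_k\theta_k(a_P)+O(\ka^2\eta),\qquad\omega=\frac{\ka\la^n|\mathbb I|\,\mathfrak c_{m_1}}\La\,|\Pi_0'(r_0+\ka)|\asymp\ka\eta .
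\end{equation}

\emph{Step 5: the other forces.} We claim that
\begin{equation}\label{other}
\int F_P\nabla b_P=o(\ka\eta),\qquad\text{uniformly in }P.
\end{equation}
For a root, and for the term $b^{\rm par}_P$, the integral is $O(\la)$, which suffices by \eqref{small}. It remains to treat $b_P^{\rm sib}$.

Let $P$ have index $j$ in its cluster, and label the members of this cluster by their indices. For a sibling $l$ in another cluster, let $z_l$ be its position in the same rescaled coordinates. Then $|z_l-z_j|\ge c\ka/\la\ge DN$. For $P$ and all its siblings, put
\[
\vartheta_l=\eta+\Big(\frac{D+|z_l-z_j|}{DN}\Big)^\alpha .
\]
For $l\ne i$ we have $\vartheta_l\le C\vartheta_i(|z_l-z_i|/D)^\alpha$. Since $\alpha<2s$ and the points are $D$-separated,
\begin{equation}\label{sum}
\sum_{l\ne i}|z_l-z_i|^{-n-2s}\vartheta_l\le CD^{-n-2s}\vartheta_i .
\end{equation}

Fix $c_1\le1/10$ so small that the right side of \eqref{refl} is at most $|z_i-z_l|/2$ for points within $c_1DN$ of $z_j$. Let $\mathbb J$ be the set of $i$ such that $i,i^*\in\mathbb I$ and both $z_i$ and $z_{i^*}$ are within this distance. By Lemma \ref{lattice}, $\vartheta_{i^*}\asymp\vartheta_i$ on $\mathbb J$, and $\vartheta_l\ge c$ for every sibling outside $\mathbb J$. Define
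\[
\Xi=\max_{i\in\mathbb J}\ \vartheta_i^{-1}\|S_i-\check S_{i^*}\|_* .
\]

For $i\in\mathbb J$ we compare $\beta_i$ with $\check\beta_{i^*}$ in $C^1$, term by term.
\begin{itemize}
\item The terms $Z_i$ and $Z_{i^*}$ contribute at most $C\eta$.
\item By \eqref{slope}, the parent contributes at most $C\la(1+|z_i-z_{i^*}|)$. This is at most $C\vartheta_i$, since $\la\le1/(DN)$.
\item For $l\in\mathbb J\setminus\{i\}$, we pair $w_l(x+z_i-z_l)$ with $\check w_{l^*}(x-z_{i^*}+z_{l^*})$. By \eqref{refl} and \eqref{far}, they differ by at most $C|z_l-z_i|^{-n-2s}(\Xi\vartheta_l+\vartheta_l+\vartheta_i)$.
\item A sibling $l\notin\mathbb J$ contributes at most $C\vartheta_l(|z_l-z_i|^{-n-2s}+|z_l-z_{i^*}|^{-n-2s})$.
\end{itemize}
By \eqref{sum}, $\|\beta_i-\check\beta_{i^*}\|_{C^1}\le C\vartheta_i(1+D^{-n-2s}\Xi)$. Equivariance, Lemma \ref{peak}(ii) and \eqref{Zest} now give $\Xi\le C(1+D^{-n-2s}\Xi)$. Hence $\Xi\le C$, and also $\|F_j-\check F_j\|_*\le C\vartheta_j$.

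For $l\in\mathbb J\setminus\{j\}$, the forces that $l$ and $l^*$ exert on $j$ add up to
\[
\int F_j\,\nabla w_l(\cdot+z_j-z_l)-\int\check F_j\,\nabla\check w_{l^*}(\cdot-z_j+z_{l^*})=O\big(|z_l-z_j|^{-n-2s-1}\vartheta_l\big).
\]
The force of a single sibling $l\notin\mathbb J$ obeys the same bound. By \eqref{sum}, the total is $O(D^{-n-2s-1}\vartheta_j)$. Since $\vartheta_j=\eta+N^{-\alpha}$, the claim \eqref{other} follows from \eqref{small}.

Suppose now that $\Phi_P\ne0$. The relation $a_P=\pi(a_P-\Phi_P)$ then implies $|a_P|=a_0$ and $a_P\cdot\Phi_P<0$. This contradicts \eqref{knob}, \eqref{pull} and \eqref{other}. So all the forces vanish, and Lemma \ref{peak}(iii) gives $F_P=\phi_\La(V_P)$ at every node.

\emph{Step 6: the equation.} Put $u_P=w_P+b_P$ on $B_R$. By \eqref{wdec}, $u_P=V_P+\zeta Y_P$. On the support of $\zeta$ we have $\Pi_P\ge c>\La|Y_P|$, so both $V_P$ and $u_P$ exceed $\tau$ there. Thus $\phi_\La(u_P)=F_P-\La\zeta Y_P$, that is,
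\begin{equation}\label{almost}
S_P=\phi_\La(u_P)+\Sigma_P\qquad\text{in }B_R.
\end{equation}

By \eqref{scal}, each child $P'$ satisfies
\[
\frac{u_P(y_{P'}+\la x)-\tau_m}\eps=u_{P'}(x)\qquad\text{for }x\in B_R.
\]
Outside the balls $y_{P'}+\la B_R$, we bound the nearest child by $|w_{P'}|\le Q+\delta$ and the others by \eqref{far}. This gives $|Y_P|\le\eps(0.9+\delta+o(1))$ there. In addition, Lemma \ref{top} gives, everywhere,
\[
\La(V_P-\tau_m)\le\Pi^*+C\ka^3-\Pi_0(r_0+\ka)\le C\ka^2 .
\]
So $(u_P-\tau_m)/\eps<1$ outside these balls.

The supremum $X$ of all the $u_P$ over the nodes that are not roots is finite. By the above, $X\le\tau_{m_1}+\eps\max\{1,X\}$. Hence $X\le\tilde t$, and $u_P\le t_\ka$ at the roots.

Finally, consider the error $S_P-\tilde f(u_P)$, or $S_P-f_\ka(u_P)$ at a root. By \eqref{fdef} and \eqref{almost}, it vanishes outside the balls of the children. On each such ball it equals $\ka$ times the rescaled error of the child. The errors are uniformly bounded and $\ka<1$, so they all vanish.
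\end{proof}

\subsection{Construction of the Control}\label{control}

Let $q-1>n/(n-2s)$, and let $g_0$ be Lipschitz on $[-T,T]$, where $T>0$. Fix a sequence $\ka_j\to0$ of values allowed above, and write $f_j=f_{\ka_j}$ and $t_j=t_{\ka_j}$. We set $g=g_0$ on $[-T,T]$. We make $g$ odd on $\{|t|\ge T+1\}$ and interpolate affinely on the two intervals in between.

Start with $g(t)=t^{p_0}$ from $t=T+1$ on. Suppose that stage $j-1$ has left $g$ equal to a positive multiple of $t^{p_0}$ from some point on. For a large number $A_j$, stage $j$ does the following.
\begin{itemize}
\item It keeps this formula up to $0.7A_j$.
\item On $[0.7A_j,0.75A_j]$, it lets $g$ increase affinely to $k_j=20\,g(0.7A_j)$.
\item On $[0.75A_j,t_jA_j]$, it sets
\begin{equation}\label{glevel}
g(t)=k_j+A_j^{q-1}f_j(t/A_j).
\end{equation}
\item After $t_jA_j$, it continues $g$ continuously by a multiple of $t^{p_0}$.
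\end{itemize}
Since $p_0<q-1$, we can take $A_j$ so large that
\begin{equation}\label{Aj}
k_j\le\ka_jA_j^{q-1},\qquad\ka_j^{-1}\le\log A_j,\qquad|g(t)|\le(1+|t|^{p_0})\log A_j\quad\text{for }|t|\le A_j.
\end{equation}
Neither a domain nor a target has entered this definition.

\begin{lemma}\label{adm}
If the $\ka_j$ are small enough, then $g$ satisfies Assumption \ref{ass}.
\end{lemma}

\begin{proof}
Condition \ref{H1} follows from Lemma \ref{flem}. For \ref{H2}, note that $g\le CA_j^{q-1}$ on $[0.7A_j,t_jA_j]$, and that $g(t)/t^{q-1}$ decreases between these intervals.

For \ref{H3}, let $\mathcal D=tg-(p_0+1)G$. This function is constant where $g$ is a multiple of $t^{p_0}$. It increases on $[0.7A_j,0.75A_j]$, since $tg'\ge13g$ there. For $0.75\le x\le t_j$, the inequalities \eqref{fAR} and $p_0+1\le2.5$ give
\[
\mathcal D(xA_j)-\mathcal D(0.7A_j)\ge A_jk_j\big(x-0.035-2.5(x-0.7)\big)+\tfrac13A_j^q\phi(\min\{x,\tau\}).
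\]
If $x\le1.1$, both terms are nonnegative. If $x\ge1.1$, the second term dominates, by \eqref{Aj}. So $\mathcal D$ is bounded below on $[0,\infty)$, and likewise on $(-\infty,0]$. Since $G(t)\to\infty$ as $|t|\to\infty$, condition \ref{H3} holds for every $\mu\in(2,p_0+1)$.
\end{proof}

\section{Density of the States}\label{density}

\subsection{Main Results}

The peaks will be distributed according to a density that depends on the unknown state. We therefore need to place them continuously, and without collisions, as the density varies.

\begin{lemma}[Placing the peaks]\label{place}
Let $\mathcal B\subset L^\infty(\Om)$ be a bounded set with the $L^1$ topology. Let $\bar\rho$ lie between the integrals of two of its members, and let $\epsilon_0>0$. There are $\Om'\Subset\Om$, $c>0$ and uniformly bounded functions $\tilde\rho$, one for each $\rho\in\mathcal B$, with the following properties.
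\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\int\rho=\bar\rho$, then $\|\Gr(\tilde\rho-\rho)\|_\infty\le\epsilon_0/4$.
\item For each small $d>0$, there are finitely many signs $\sigma_i$ and continuous maps $x_i:\mathcal B\to\Om'$ such that $|x_i-x_l|\ge cd$ for $i\ne l$. Moreover,
\[
d^n\sum_i\sigma_i\varphi(x_i(\rho))\to\int\tilde\rho\,\varphi\qquad\text{as }d\to0,
\]
uniformly for $\rho\in\mathcal B$ and $\|\varphi\|_{C^1(\Om')}\le1$.
\end{enumerate}
If the members of $\mathcal B$ have a common positive lower bound, then all the signs can be taken positive.
\end{lemma}

\begin{proof}
Choose $M_0\ge0$ so that the functions $\rho+M_0$ have a common positive lower bound. Take $M_0=0$ if possible. Let $\Om'\Subset\Om$ be smooth and connected.

Consider the points of $a\mathbb Z^n$ at distance more than $a$ from $\R^n\setminus\Om'$. Let $\Om^-$ be the union of the balls of radius $a/4$ about these points. Let $\Om^+$ be $\Om'$ with the concentric closed balls of radius $a/3$ removed. The set $\Om^+$ is smooth, and it is connected because $n\ge2$.

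Let $\rho^+$ be a mollification of $\rho+M_0$, restricted to $\Om^+$ and multiplied by the constant that makes its integral $\bar\rho+M_0|\Om|$. Let $\rho^-$ be the constant density on $\Om^-$ with integral $M_0|\Om|$. Put $\tilde\rho=\rho^+-\rho^-$. Let first $a\to0$, then the mollification radius tend to zero, and then $\Om'$ exhaust $\Om$. In this limit $\tilde\rho-\rho\to0$ weakly-$*$, uniformly among the $\rho$ with integral $\bar\rho$. By \ref{P4}, we can fix these three choices so that (i) holds.

For (ii) we use Moser's construction \cite{Mo}. Let $\rho_c$ be the mean of $\rho^+$ on $\Om^+$, which does not depend on $\rho$. Solve $-\Delta\Theta=\rho^+-\rho_c$ in $\Om^+$ with zero Neumann data. The flow of
\[
\frac{\nabla\Theta}{(1-t)\rho_c+t\rho^+},\qquad 0\le t\le1,
\]
gives a diffeomorphism of $\overline{\Om^+}$ that pushes $\rho_c$ forward to $\rho^+$. It depends continuously on $\rho$ and is uniformly bi-Lipschitz. The points with positive sign are the images of the points of $d\rho_c^{-1/n}\mathbb Z^n\cap\Om^+$. If $M_0>0$, the points with negative sign are those of $d(\rho^-)^{-1/n}\mathbb Z^n\cap\Om^-$. Statement (ii) is now the convergence of Riemann sums.
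\end{proof}

\begin{theorem}[One control reaches every target]\label{main}
Let $n\ge2$, $0<s<1/2$ and $q-1>n/(n-2s)$. Every Lipschitz function $g_0$ on an interval $[-T,T]$, $T>0$, has an extension $g:\R\to\R$ that satisfies Assumption \ref{ass} and has the following properties, for every bounded connected Lipschitz domain $\Om$ and every $1\le p<q-1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The states of $g$ are dense in $L^p(\Om)$.
\item Suppose that $g_0(0)=0$. Let $v=\Gr h\ge0$, where $h\in L^\infty(\Om)$ and $\operatorname{ess\,inf}_\Om(h-g(v))>0$. Then $v$ is a limit in $L^p(\Om)$ of nonnegative states of $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ be the control of Section \ref{control}. Since $C_c^\infty(\Om)\subset\Gr(L^\infty)$, in both cases it suffices to approximate a function $v=\Gr h$ with $h\in L^\infty(\Om)$. In case (b), we replace $g$ by zero on $(-\infty,0]$ and use only positive peaks. Testing with $u_-$ shows that any state of the modified control is nonnegative, so it is also a state of $g$.

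\emph{Step 1: the density of peaks.} The number of peaks cannot vary continuously. To compensate, we let the target move along a short segment.

Choose $0\le\varphi\in C_c^\infty(\Om)$, not identically zero and as small in $C^1$ as we wish. We take its support so close to $\partial\Om$ that, on this support,
\[
|v|+\varphi\le T,\qquad\int_{\R^n\setminus\Om}K(x-y)\,dy>\operatorname{Lip}(g_0).
\]
For $\theta\in[0,1]$, put $v_\theta=v+\theta\varphi$ and $h_\theta=h+\theta L\varphi$, so that $v_\theta=\Gr h_\theta$. We have
\[
\int_\Om L\varphi=\int_\Om\varphi(x)\int_{\R^n\setminus\Om}K(x-y)\,dy\,dx .
\]
Hence there is a number $\bar\rho$ with
\[
\int_\Om(h_0-g(v_0))<\bar\rho<\int_\Om(h_1-g(v_1)).
\]

For $u\in C(\overline\Om)$ and $\theta\in[0,1]$, let $\hat u$ be the pointwise truncation of $u$ to $[v_\theta-\epsilon_0,v_\theta+\epsilon_0]$, and set
\[
\rho=h_\theta-g(\hat u).
\]
If $\epsilon_0$ is small, then for every $u$ we have $\int\rho<\bar\rho$ when $\theta=0$ and $\int\rho>\bar\rho$ when $\theta=1$. In case (b), we may also assume that these densities have a common positive lower bound. We apply Lemma \ref{place} to this family. From now on, constants may depend on all these choices, but not on $u$, $\theta$, or the index $j$ below.

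\emph{Step 2: scales.} For large $j$, put $A=A_j$, $\ka=\ka_j$ and
\[
\ell=A^{-(q-2)/(2s)},\qquad d^n=\mathfrak c_0A\ell^{n-2s}=\mathfrak c_0A^{q-1}\ell^n .
\]
Since $q-1>n/(n-2s)$, both $d$ and $\ell/d$ are comparable to negative powers of $A$. Let $x_i=x_i(\rho)$ and $\sigma_i$ be given by Lemma \ref{place}. Set
\[
H_i(x)=d^n(\ell+|x-x_i|)^{2s-n},\qquad H=\sum_iH_i\mathbf 1_{B_d(x_i)}.
\]
There are at most $Cd^{-n}$ balls $B_d(x_i)$, and they have bounded overlap. Therefore $H\le CA$, $\ \sum_iH_i\le C+H$, and
\begin{equation}\label{Hp}
\|H\|_{L^p}^p\le C\big(d^{2sp}+A^{p-(q-1)}\big)\log A\to0\qquad\text{for }1\le p<q-1.
\end{equation}
Since $2s<p_0(n-2s)<n$, direct integration gives $\Ga_0*(H_i^{p_0}\mathbf 1_{B_d(x_i)})\le Cd^{2sp_0}H_i$. Hence
\begin{equation}\label{halo}
\Ga_0*H^{p_0}\le Cd^{2sp_0}(1+H).
\end{equation}

\emph{Step 3: the fixed point map.} Let $B_i=B_{R''\ell}(x_i)$. Define $X$ on $\Om$ as follows. On $B_i$, set $X=\sigma_ik_j$. Elsewhere, let $X$ be the truncation of $g(u)$ to the interval with center $g(\hat u)$ and radius $(\log A)^2H^{p_0}$. On $B_i$ we have $H\ge cA$, so \eqref{Aj} gives, for large $j$,
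\begin{equation}\label{Xb}
|X-g(\hat u)|\le(\log A)^2H^{p_0}\qquad\text{throughout }\Om.
\end{equation}
Given $S_i\in\mathcal S_\ka$, put
\[
\Sigma=\sum_i\sigma_iA^{q-1}S_i\Big(\frac{\cdot-x_i}\ell\Big),\qquad\tilde u=\Gr(\Sigma+X).
\]

The $i$th term of $\Sigma$ has integral $\sigma_id^n(1+O(\ka))$, and its potential is at most $CH_i$ in absolute value. Fix $x\in\Om$ and a small $r>0$. The terms with $|x-x_i|\le2r$ contribute at most $CH(x)+Cr^{2s}$ to $\Gr\Sigma(x)$. By \ref{P4}, the kernel $\Ga_\Om(x,\cdot)$, cut off smoothly on $B_{2r}(x)$, is bounded in $C^1(\Om')$ uniformly in $x$. Lemma \ref{place}(ii) applies to it. Letting $j\to\infty$ and then $r\to0$, we obtain $|\Gr\Sigma-\Gr\tilde\rho|\le CH+o(1)$ uniformly. Together with \eqref{halo}, \eqref{Xb} and Lemma \ref{place}(i), this shows that for large $j$,
\begin{equation}\label{close}
|\tilde u-v_\theta|\le\epsilon_0/2+C_1H\qquad\text{whenever }\int\rho=\bar\rho .
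\end{equation}

The background field of the $i$th peak is
\[
b_i(x)=\sigma_iA^{-1}\tilde u(x_i+\ell x)-(\Ga_0*S_i)(x).
\]
Let $\delta_j=A^{-1}+d^{2sp_0}(\log A)^2$. We claim that
\begin{equation}\label{bsup}
|b_i(x)|\le C\delta_j\qquad\text{if }x_i+\ell x\in\Om\text{ has }x_i\text{ as a nearest center}.
\end{equation}
Indeed, the other peaks contribute $O(A^{-1})$ by separation. The regular part of the Green function, applied to the $i$th peak, contributes $O(A^{-1})$ by \ref{P4}. Finally, $A^{-1}\Ga_0*|X|\le C\delta_j$ by \eqref{halo} and \eqref{Xb}.

We also have $\|b_i\|_{C^2(B_{R'})}\le C\delta_j$. For the regular part of the Green function, this follows from \ref{P4}, since $\Sigma+X$ is bounded in $L^1$. The remaining part of $b_i$ is the rescaled Riesz potential of a source that is constant on $B_i$. Its derivatives on $B_{R'}$ are bounded by a constant times the potential at $x_i$ of the absolute value of that source, which we have just estimated.

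Now $\delta_j$ is bounded by a negative power of $A$, whereas $\la=\ka^\nu\ge(\log A)^{-\nu}$. So $\|b_i\|_{C^2(B_{R'})}\le\la$ for large $j$.

Fix such a $j$. The sources $\Sigma+X$ are bounded by a constant $C_j$. By \ref{P4}, the set
\[
\mathcal K=\{\Gr f:\|f\|_\infty\le C_j\}\times[0,1]\subset C(\overline\Om)\times\R
\]
is compact and convex. Let $\Psi$ send $((u,\theta),S)$ to $(\tilde u,\tilde\theta)$, where $\tilde\theta$ is the point of $[0,1]$ nearest to $\theta+\bar\rho-\int\rho$. The maps $\Psi$ and $b_i$ are continuous, by \ref{P4} and dominated convergence. So Proposition \ref{hold} applies. It gives $u=\tilde u$ and $\theta=\tilde\theta$. The signs arranged in Step 1 then force $\int\rho=\bar\rho$, so \eqref{close} holds for $u$.

\emph{Step 4: $u$ is a state.} We check that $\Sigma+X=g(u)$.

In the rescaled variable on $B_i$, we have $\sigma_iu/A=\Ga_0*S_i+b_i$, which differs from $Q$ by at most $2\delta$. It therefore exceeds $0.75$ on $B_{R''}$ and is less than $1$ on $B_{R''}\setminus B_R$. By Proposition \ref{hold} and \eqref{glevel},
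\[
g(u)=\sigma_i(k_j+A^{q-1}S_i)=X+\Sigma\qquad\text{on }B_i .
\]

Outside the balls $B_i$ we have $\Sigma=0$, and \eqref{bsup} gives $|u|\le A$. Where $C_1H\le\epsilon_0/2$, estimate \eqref{close} gives $u=\hat u$. At the remaining points, $1+|u|\le CH$, so \eqref{Aj} gives
\[
|g(u)-g(\hat u)|\le CH^{p_0}\log A\le(\log A)^2H^{p_0}.
\]
Thus the truncation in the definition of $X$ is inactive, and $X=g(u)$.

Hence $u$ is a continuous state of $g$, and
\[
\|u-v\|_{L^p(\Om)}\le\|\varphi\|_{L^p}+\epsilon_0|\Om|^{1/p}+C_1\|H\|_{L^p}.
\]
We choose first $\varphi$, then $\epsilon_0$, and finally $j$. By \eqref{Hp}, the right side can be made arbitrarily small.
\end{proof}

\begin{corollary}[The tracking problem]\label{nonex}
Let $n,s,q,p,\Om$ and $g$ be as in Theorem \ref{main}, and suppose that $g\in Z_{\rm ad}$. Then the infimum in Problem \ref{track} is zero for every target. It is attained only when the target is itself a state. In particular, there is no optimal pair unless $u_{\des}$ belongs to $\widetilde H^s(\Om)\cap L^p(\Om)$, which is a meager subset of $L^p(\Om)$.
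\end{corollary}

\begin{proof}
Only the last assertion needs comment. Each set $\{u\in L^p(\Om):[u]\le k\}$ is closed in $L^p(\Om)$ and has empty interior.
\end{proof}

\subsection{Discussion}

\begin{remark}[The admissible class of \cite{Sik}]
Let $n\ge3$, $1+n/(n-2s)<q<2_s^*$, and $g_0(t)=|t|^{q-2}t$. If $s<1/(20n^3+2)$, then $1/(1-\gamma)>n+1$. In this case $g$ satisfies conditions A1--A4 of \cite[Assumption 2.2]{Sik} for suitable constants. Corollary \ref{nonex} shows that existence of optimal pairs fails for $L^p$ tracking with $p<q-1$, even when $Z_{\rm ad}=\{g\}$.
\end{remark}

\begin{remark}[Sharpness of the exponents]
Let $g$ be continuous and satisfy \ref{H2}. If $p\ge q-1$ and states $u_k$ converge to $v$ in $L^p$, then $g(u_k)\to g(v)$ in $L^1$. So $Lv=g(v)$ in distributions, and the states are not dense. In particular, for $n\ge2$ and $s<1/2$, there is a control satisfying Assumption \ref{ass} whose states are dense in $L^2$ if and only if $q>3$. Such a $q$ can be subcritical only when $n=2$ and $s>1/3$.

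Part (b) also fails when $q-1<n/(n-2s)$. Let nonnegative states $u_k$ converge to $v$ in $L^1$. By \ref{H3}, $g(u_k)\ge-C$, so testing with a cutoff bounds $g(u_k)$ in $L^1_{\rm loc}(\Om)$. Locally, $u_k$ is the Riesz potential of $g(u_k)$ plus a locally uniformly bounded $s$-harmonic function. It is therefore bounded in $L^a_{\rm loc}(\Om)$ for $a<n/(n-2s)$. Again $Lv=g(v)$, so $v$ is not a strict supersolution.
\end{remark}

To see that the restriction on $s$ is necessary for nonnegative states, we need a symmetry statement. Its proof is Brock's argument \cite{Br2}, combined with the strict monotonicity of interaction energies used in \cite{CHVY,DV}. We include it for completeness.

\begin{proposition}\label{rigid}
Let $\Om$ be a ball. Suppose that $1/2\le s<1$ and $g$ is continuous, or that $s<1/2$ and $g\in C^{0,\alpha}_{\rm loc}$ with $\alpha>1-2s$. Then every nonnegative state of $g$ is radially symmetric about some point of $\overline\Om$.
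\end{proposition}

\begin{proof}
Let $\Om=B_1$ and $u\not\equiv0$. By \cite{RS}, $u\in C^{0,s}(\R^n)$. For $x_0\in\Om$, put $\varrho=(1-|x_0|)/4$ and $w(z)=\varrho^{-s}u(x_0+\varrho z)$. Then $|w|\le C(1+|z|)^s$, and $Lw=\varrho^sg(\varrho^sw)$ in $B_3$.

In the first case, interior regularity bounds $w$ in $H^{2s}(B_1)\subset H^1(B_1)$. In the second case, interior Schauder estimates improve a H\"older exponent $a$ to any exponent below $2s+\alpha a$. Since $2s+\alpha>1$, they bound $w$ in $C^1(B_1)$. In both cases,
\[
\int|\nabla u|\le C\int_\Om(1-|x|)^{s-1}\,dx<\infty,
\]
so $u\in W^{1,1}(\R^n)$.

For almost every $(x',h)$ with $h>0$, the set $\{u(\cdot,x')>h\}$ is a finite union of intervals with disjoint closures. The continuous Steiner symmetrization $u^t$ of \cite{Br1} moves the center $c$ of each interval to $e^{-t}c$, and merges intervals when they meet. It is equimeasurable with $u$, is supported in $\overline\Om$, and tends to $u$ uniformly. The endpoints move with speed at most $1$, so $\|u^t-u\|_{L^1}\le t\|\partial_1u\|_{L^1}$.

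The kernel $K$ is a positive superposition of Gaussians. The Gaussian interaction of two intervals has a strictly negative derivative with respect to the distance between their centers, whenever this distance is positive. Hence $[u^t]\le[u]$. By Fatou's lemma, we even have $[u^t]^2\le[u]^2-ct$ for small $t$, unless almost all the intervals have the same center.

On the other hand, convexity and $\int G(u^t)=\int G(u)$ give
\begin{align*}
[u^t]^2-[u]^2&\ge2\int g(u)(u^t-u)\\
&=-2\int\big(G(u^t)-G(u)-g(u)(u^t-u)\big)=o(t).
\end{align*}
So the centers coincide, and $u$ is symmetric about a hyperplane orthogonal to $e_1$. The same holds in every direction. All these hyperplanes contain the barycenter of $u$, which proves the claim.
\end{proof}

\begin{corollary}[The threshold $s=1/2$]\label{iff}
Let $n\ge2$, $0<s<1$ and $1\le p<\infty$, and let $\Om$ be a ball. The nonnegative states of continuous autonomous controls are dense in $\{w\in L^p(\Om):w\ge0\}$ if and only if $s<1/2$.

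For $s<1/2$, the density holds on every bounded connected Lipschitz domain. It suffices to use controls that satisfy $g(t)=o(t)$ at zero and Assumption \ref{ass}, for any one fixed $q>2$ and with constants that depend on the control.
\end{corollary}

\begin{proof}
The functions that are radial about some point of $\overline\Om$ form a closed set. So Proposition \ref{rigid} proves necessity.

Let $s<1/2$ and $0\le w\in C_c^\infty(\Om)$. For $k\ge1$, let $v\in\widetilde H^s(\Om)$ solve the monotone problem $Lv+k|v|v=kw^2+1$. By comparison, $0\le v\le T:=\|w\|_\infty+1$. Testing with $v-w$ gives
\[
k\int_\Om|v-w|^3\le\int_\Om(1-Lw)(v-w)\le C.
\]
Hence $v\to w$ in $L^p$ as $k\to\infty$.

Apply Theorem \ref{main}(b) with $g_0(t)=-k|t|t$ and with growth exponent $p+3$ in place of $q$. It gives a nonnegative state $u$ as close to $v$ as we wish. Since $u$ is bounded, we may change the control outside $[-T-\|u\|_\infty,\,T+\|u\|_\infty]$ so that it equals $|t|^{q-2}t$ for large $|t|$.
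\end{proof}

\begin{remark}[Limitations]
Theorem \ref{main}(b) holds with the H\"older exponent $\gamma$ of \eqref{gamma}. Proposition \ref{rigid} shows, for $g_0=0$, that it fails for every exponent above $1-2s$. Both bounds tend to $1$ as $s\to0$ and vanish linearly as $s\to1/2$, but we do not know the optimal exponent. We also do not know whether part (a), which allows sign changes, can hold for $s\ge1/2$. The case $n=1$, the endpoint $q-1=n/(n-2s)$, and the general kernels of \cite{SV,Sik} are not treated here.
\end{remark}

\end{document}
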